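# ON THE COST OF WARM-STARTED CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sequence of linear systems with one symmetric positive definite matrix, each started from the computed solution of the one before. Let the condition number be at most $\kappa$, the residual tolerance be $\epsilon$, and the right-hand side move by at most $\eta\epsilon$ per time step. We study the worst-case long-run average number of iterations per time step, in exact arithmetic. For $\kappa^{-1}\ll\eta\ll\kappa^{-1/4}$ it is asymptotic to $(\kappa\eta/2)^{2/3}$ for the standard conjugate gradient algorithm, against $(\kappa\eta/2)^{1/2}$ for the minimum residual variant. The larger rate occurs for the backward Euler matrix of the heat equation, with a suitable first guess and a right-hand side moving at constant velocity. We also find the order of the cost for larger $\eta$, the leading constants for mean-zero random drift with $\kappa^{-1/2}\ll\eta\ll\kappa^{-1/4}$, and the leading term of the worst root mean square residual when each time step receives $k\ll\sqrt\kappa$ iterations.

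## Introduction

Cline [4] compared the conjugate gradient algorithm of Hestenes and Stiefel [10] with its minimum residual variant, now usually called conjugate residuals or MINRES. On one test problem they needed 228 and 226 iterations to gain eight digits, but 136 and 10 iterations to gain the first. He suggested that this could matter in time-dependent problems, where the previous solution is a good guess and only a slight reduction of the residual is wanted.

His remark raises a question which we have not found in the literature: can the standard algorithm pay this penalty at every time step? Each starting residual is mostly what the algorithm itself left behind a moment earlier, so a bad example for one system does not decide the matter.

For one system the comparison is well understood. Brown [1] and Cullum and Greenbaum [5] related the two residual norms by an identity, Chen and Meurant [2] and Chen and Persson [3] proved sharp near-optimality bounds, and Fong and Saunders [7] gave evidence favoring the variant when iterations are stopped early. But no bound applied one time step at a time can guarantee fewer than about $\frac18\sqrt\kappa\ln\kappa$ standard iterations, however slowly the data move (see section 3). For sequences of problems, Madden, Becker, and Dall'Anese [12] found the exact tracking error of gradient descent and the optimal order for first-order methods, with one gradient per time step. Lin et al. [11] measured the savings from warm-starting conjugate gradients. Neither work gives a worst-case iteration count for that algorithm.

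We shall see that for slow drift the full penalty cannot recur indefinitely, but a part of it, which can be a power of $\kappa$, does. In section 1 we state the problem and settle it for the variant. Section 2 bounds the average cost of the standard algorithm, and section 3 constructs systems which meet the bounds. Random drift is treated in section 4, and a fixed number of iterations per time step in section 5. Arithmetic is exact throughout.

## 1. The Algorithms and the Tracking Problem

Let $A$ be symmetric with eigenvalues in $[\alpha,\beta]$, where $\alpha>0$ and $\kappa=\beta/\alpha>1$. Define $\omega>0$ by either of the equivalent relations

$$\cosh\omega=\frac{\kappa+1}{\kappa-1},\qquad \tanh\frac\omega2=\frac1{\sqrt\kappa}.$$

Then $\omega\ge2/\sqrt\kappa$, with asymptotic equality for large $\kappa$. Besides the Euclidean norm we use

$$\|v\|_*=(\alpha\,v^TA^{-1}v)^{1/2},\qquad \kappa^{-1/2}\|v\|\le\|v\|_*\le\|v\|.\tag{1}$$

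From a starting residual $s_0$, either algorithm produces residuals $s_j=P(A)s_0$ with $\deg P\le j$ and $P(0)=1$. Among such vectors the variant minimizes $\|s_j\|$. The standard algorithm minimizes $\|s_j\|_*$, which is equivalent to making $s_j$ orthogonal to $s_0,As_0,\ldots,A^{j-1}s_0$. Applying a Chebyshev polynomial to $s_i$ gives the familiar bounds

$$\|s_{i+j}\|\le\frac{\|s_i\|}{\cosh j\omega}\ \ \text{(variant)},\qquad \|s_{i+j}\|_*\le\frac{\|s_i\|_*}{\cosh j\omega}\ \ \text{(standard)}.\tag{2}$$

If $U$ is orthogonal and commutes with $A$, the run started from $Us_0$ has residuals $Us_j$.

Now let $b_t=b_{t-1}+d_t$, where the *drift* satisfies $\|d_t\|\le\delta$. Let $x_0$ be arbitrary and write $r_t=b_t-Ax_t$. At time $t$ we start from $x_{t-1}$, so that $s_0=r_{t-1}+d_t$. We stop at the first index $k=k_t\ge0$ with $\|s_k\|\le\epsilon$, and call the result $x_t$. Put $\eta=\delta/\epsilon>0$ and

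$$N=\sup\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^nk_t,$$

the supremum being over matrices of all orders, all drifts, and all $x_0$. By scaling, $N$ depends only on $\kappa$ and $\eta$. We write $N_C$ for the standard algorithm and $N_M$ for the variant.

All our lower bounds come from one device. Call a run $s_0,\ldots,s_k$ *repeatable* if

$$s_k=J\Sigma s_0\neq0,$$

where $J$ is orthogonal and commutes with $A$, and $\Sigma=\sigma(A)$ with $0<\sigma\le1$ on the spectrum. Choose

$$r_0=\Sigma s_0,\qquad d_t=J^{t-1}(I-\Sigma)s_0.$$

If $k$ iterations are made at each time step, then by induction the residuals at time $t$ are $J^{t-1}s_j$. Call the run *strict* if also $\|s_j\|>\|s_k\|$ for all $j<k$. In that case the tolerance $\epsilon=\|s_k\|$ forces $k_t=k$ for every $t$. A strict repeatable run therefore shows that

$$N\ge k\quad\text{whenever}\quad\eta\ge\|(I-\Sigma)s_0\|\,/\,\|s_k\|.\tag{3}$$

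For the variant, such a run is supplied by Theorem 3 of [4]. Let $A$ be diagonal, its entries $\lambda_0<\dots<\lambda_k$ being the extreme points of the Chebyshev polynomial of degree $k$ on $[\alpha,\beta]$. Give $s_0$ the squared components $1/\lambda_i$, halved for $i=0$ and $i=k$. Discrete orthogonality of the Chebyshev polynomials gives $s_k=Js_0/\cosh k\omega$ with $J=\operatorname{diag}((-1)^i)$. The run is strict by (2), and the ratio in (3) is $\cosh k\omega-1$.

In the other direction, $\|s_0\|\le(1+\eta)\epsilon$ at every time $t\ge2$, so (2) bounds each $k_t$. We have proved the following.

**Theorem 1.** *With $y=\omega^{-1}\cosh^{-1}(1+\eta)$, we have $\lfloor y\rfloor\le N_M\le\lceil y\rceil$.*

For small $\eta$ and large $\kappa$, $y\sim(\kappa\eta/2)^{1/2}$.

## 2. Bounds for the Standard Algorithm

By (1), the drift raises the norm $\|\cdot\|_*$ of the residual by at most $\delta$ per time step. Let $D_t=\|s_0\|_*-\|s_{k_t}\|_*$ be the amount removed by the solve at time $t$. Then

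$$\sum_{t=1}^nD_t\le\|r_0\|_*+n\delta.\tag{4}$$

We show that a long solve must remove a large amount.

**Lemma 1.** *For the standard algorithm and $i<l$,*

$$\kappa\left(\|s_i\|_*^2-\|s_l\|_*^2\right)\ge\|s_i\|^2+4\sum_{i<j<l}\|s_j\|^2+\|s_l\|^2.\tag{5}$$

**Proof:** For $j<j'$, the vector $A^{-1}(s_j-s_{j+1})$ lies in the span of $s_0,\ldots,A^{j}s_0$, so it is orthogonal to $s_{j'}$. Hence, as in [10], the differences $s_j-s_{j+1}$ are mutually $A^{-1}$-orthogonal, and $\|s_j-s_{j+1}\|_*^2=\|s_j\|_*^2-\|s_{j+1}\|_*^2$. Put

$$v=\sum_{j=i}^{l-1}(-1)^{j-i}(s_j-s_{j+1})=s_i-2s_{i+1}+2s_{i+2}-\cdots\pm s_l.$$

The left side of (5) is $\kappa\|v\|_*^2$. Since the residuals are orthogonal, the right side is $\|v\|^2$. Now use (1). ∎

Consider a block of $j\ge1$ consecutive iterations within one solve, from $s_i$ to $s_{i+j}$. Every residual in it, except possibly the last, exceeds $\epsilon$ in norm. Thus

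$$\|s_i\|_*^2-\|s_{i+j}\|_*^2\ge(4j-3)\,\epsilon^2/\kappa.\tag{6}$$

From (2) we also have

$$\frac{\|s_i\|_*-\|s_{i+j}\|_*}{\|s_i\|_*+\|s_{i+j}\|_*}\ge\frac{\cosh j\omega-1}{\cosh j\omega+1}=\tanh^2\frac{j\omega}2.$$

Multiply these two inequalities and take square roots. Using $\omega\ge2/\sqrt\kappa$ and $\tanh x\ge x/(1+x^2/3)$, we obtain

$$\|s_i\|_*-\|s_{i+j}\|_*\ge\epsilon\,\frac{j\sqrt{4j-3}}{\kappa+j^2/3}.\tag{7}$$

For $1\ll j\ll\sqrt\kappa$ the right side is about $2j^{3/2}\epsilon/\kappa$. This equals $\delta$ when $j$ is

$$a=(\kappa\eta/2)^{2/3}.$$

To make $a$ a bound on the average, we must allow for solves of very unequal lengths. Assume $3a+2\le\sqrt\kappa$ and put

$$L=\lceil3a\rceil+1,\qquad\kappa'=\kappa+L^2/3,\qquad a'=(\kappa'\eta/2)^{2/3}.$$

Then $\kappa'\le4\kappa/3$, so $a'\le4a/3$ and $4L-3\ge9a'$. Cut a solve into blocks of length $L$ and a remainder of length $j$, with $0\le j<L$. By (7), each full block removes at least $3\sqrt{a'}\,L\,\epsilon/\kappa'$. For $j\ge1$, the tangent to $2x^{3/2}$ at $a'$ gives

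$$j\sqrt{4j-3}\ge2(j-1)^{3/2}\ge3\sqrt{a'}\,(j-1)-a'^{3/2},$$

while for $j=0$ the last expression is negative. Adding the blocks, we find in every case

$$D_t\ge\frac\epsilon{\kappa'}\left(3\sqrt{a'}\,(k_t-1)-a'^{3/2}\right).$$

Since $\delta=2\epsilon a'^{3/2}/\kappa'$, inequality (4) yields $N_C\le1+a'$. Finally,

$$a'\le a+\frac{2a(3a+2)^2}{9\kappa}\le a+\frac{2a^3}\kappa+\frac13=a+\frac{\kappa\eta^2}2+\frac13.$$

For unrestricted $\eta$ we take instead $L=\lceil\sqrt\kappa\rceil$. If a solve has length $k\ge L$, then (6) applied to its last $L$ iterations gives $\|s_{k-L}\|_*\ge\kappa^{-1/4}\epsilon$. Applying (2) to the earlier iterations, and writing $x_+=\max(x,0)$, we have for every solve

$$D_t\ge\kappa^{-1/4}\epsilon\left(\cosh\big((k_t-L)_+\,\omega\big)-1\right).$$

The right side is convex in $k_t$, so Jensen's inequality may be combined with (4). The two results are collected in the next theorem.

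**Theorem 2.** *For all $\kappa>1$ and $\eta>0$,*

$$N_C\le\lceil\sqrt\kappa\rceil+\omega^{-1}\cosh^{-1}(1+\kappa^{1/4}\eta).$$

*If $a=(\kappa\eta/2)^{2/3}$ satisfies $3a+2\le\sqrt\kappa$, then also $N_C\le a+\kappa\eta^2/2+2$.*

The argument tolerates a slowly changing matrix. Suppose that each $A_t$ has its spectrum in $[\alpha,\beta]$, that $A_t^{-1}\preceq(1+\xi)^2A_{t-1}^{-1}$ for some $\xi\ge0$, and that each starting residual is within $\delta$ of $r_{t-1}$. For $t\ge2$ the change of matrix raises $\|r_{t-1}\|_*$ by at most $\xi\epsilon$. Theorem 2 then holds with $\eta+\xi$ in place of $\eta$.

## 3. Systems Which Meet the Bounds

We need repeatable runs for the standard algorithm. Prescribing the $k$-th residual through weights on $k+1$ eigenvalues is the method of Cline [4] and Greenbaum [9], and cycles of restarted conjugate gradients without drift were studied by Forsythe [8]. Here we must also keep the drift small and keep every intermediate residual above the last one.

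Number the coordinate vectors $e_0,\ldots,e_k$, and let $J$ be the reversal, $Je_j=e_{k-j}$.

**Lemma 2.** *Let $A$ be positive definite, irreducible, and tridiagonal of order $k+1\ge2$, with $AJ=JA$. Let $\Sigma=\sigma(A)$, $0<\sigma\le1$, satisfy*

$$e_0^TA^{-1}\Sigma e_0=e_0^TA^{-1}e_k.\tag{8}$$

*Then $k$ standard iterations carry $s_0=\Sigma^{-1/2}e_0$ to $s_k=J\Sigma s_0=\Sigma^{1/2}e_k$.*

**Proof:** The eigenvalues of $A$ are distinct, so $J\Sigma=P(A)$ with $\deg P\le k$. For $j<k$ we have $(\Sigma^{1/2}e_k)^TA^js_0=e_k^TA^je_0=0$, which is the required orthogonality. The same zeros show that $e_k^TA^{-1}P(A)e_0=P(0)\,e_k^TA^{-1}e_0$. The left side equals the positive number $e_0^TA^{-1}\Sigma e_0$, so (8) gives $P(0)=1$. ∎

In the constructions we scale so that $\alpha=2/(\kappa-1)$ and $\beta=\alpha+2$; then $\cosh\omega=1+\alpha$. Take positive sequences $m_0,\ldots,m_k$ and $\gamma_0,\ldots,\gamma_{k-1}$, each unchanged by reversal, with $m_0=m_k=1$. Denote their sums by $M$ and $\Gamma$, and define $A$ by

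$$v^TAv=\alpha\|v\|^2+\sum_{j=0}^{k-1}\frac{(y_j-y_{j+1})^2}{\gamma_j},\qquad y_j=\frac{v_j}{\sqrt{m_j}}.$$

This matrix is of the kind required in Lemma 2. Its least eigenvalue is $\alpha$, with unit eigenvector $(\sqrt{m_j/M})_j$, which is fixed by $J$.

**Lemma 3.** *If $\zeta=M\Gamma/(\kappa-1)<1$, there is an $h\in[1-\zeta,1)$ such that (8) holds with $\sigma(\alpha)=h$ and $\sigma=1$ at the other eigenvalues. The resulting drift $d_t$ is independent of $t$, and*

$$\frac{\|(I-\Sigma)s_0\|}{\|s_k\|}\le\frac{\zeta}{(1-\zeta)\sqrt M},\qquad 0<\frac{\|s_0\|^2-\|s_k\|^2}{\|s_k\|^2}\le\frac{2\zeta}{(1-\zeta)^2M}.\tag{9}$$

**Proof:** With $w=e_0-e_k$, condition (8) reads $(1-h)/(\alpha M)=\frac12w^TA^{-1}w$. By the Cauchy–Schwarz inequality, $(w^Tv)^2=(y_0-y_k)^2\le\Gamma\,v^TAv$ for all $v$. Hence $0<w^TA^{-1}w\le\Gamma$, and $0<1-h\le\zeta$. The vector $(I-\Sigma)s_0$ is a multiple of the lowest eigenvector, so $J$ fixes it. Finally, (9) follows from

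$$\|(I-\Sigma)s_0\|^2=\frac{(1-h)^2}{hM},\qquad\|s_0\|^2-\|s_k\|^2=\frac{1-h^2}{hM},\qquad\|s_k\|^2\ge h.\qquad∎$$

The choice $m_j=1$, $\gamma_j=2$ gives

$$Ae_j=(\cosh\omega)\,e_j-\tfrac12(e_{j-1}+e_{j+1}),\qquad e_{-1}:=e_0,\quad e_{k+1}:=e_k.\tag{10}$$

Its eigenvalues lie in $[\alpha,\beta]$. Apart from a scalar factor, it is the backward Euler matrix for heat flow in an insulated rod.

**Theorem 3.** *Let $k\ge1$ satisfy either*

*(a) $\ 2k\sqrt{k+1}\le\eta\,\big(\kappa-1-2k(k+1)\big)$, or*

*(b) $\ e^{(k+1/2)\omega}\le\kappa^{1/4}\eta$.*

*Then for the matrix (10) there are a first guess and a drift for which the standard algorithm takes exactly $k$ iterations at every time step. In case (a) the drift is constant.*

**Proof:** Define polynomials by $p_{-1}=p_0=1$ and $p_{j+1}+p_{j-1}=2(\cosh\omega-\lambda)p_j$. Then $p_j(A)e_0=e_j$ for $0\le j\le k+1$, the leading coefficient of $p_j$ is $(-2)^j$, and $p_j(\alpha)=1$. For $\Lambda\ge0$,

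$$p_j(-\Lambda)=\frac{\cosh(j+\frac12)\psi}{\cosh\frac12\psi},\qquad\text{where }\cosh\psi=\cosh\omega+\Lambda.\tag{11}$$

Let $\langle P,Q\rangle=s_0^TP(A)Q(A)s_0$. If $Q_j$ has degree $j$ and is orthogonal to all polynomials of lower degree, then $\|s_j\|^2=\langle Q_j,Q_j\rangle/Q_j(0)^2$. The formulas for $Q_j$ below are of the type given by Uvarov [13]; we verify them directly.

*Case (a).* Use Lemma 3 with $M=k+1$ and $\Gamma=2k$. Condition (a) implies that $\zeta<1$ and that the first bound in (9) is at most $\eta$. By (3), only strictness remains to be shown.

For some $\mu>0$ we have $\langle P,Q\rangle=e_0^TP(A)Q(A)e_0+\mu P(\alpha)Q(\alpha)$. For $0\le j\le k$ put

$$Q_j=(1+j\mu)p_j-\mu\sum_{i<j}p_i.$$

Then $Q_j(\alpha)=1$, and $\langle Q_j,p_i\rangle=-\mu+\mu=0$ for $i<j$. Consequently

$$\|s_j\|=\frac{\sqrt{(1+j\mu)(1+(j+1)\mu)}}{|Q_j(0)|}.$$

The numerator is concave in $j$. Also $Q_0(0)=1$ and

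$$Q_{j+1}(0)-Q_j(0)=(1+(j+1)\mu)\,(p_{j+1}(0)-p_j(0)),$$

which is positive and increasing by (11). So $Q_j(0)$ is positive and convex in $j$. It follows that $Q_j(0)(\|s_j\|-\|s_k\|)$ is concave in $j$. It vanishes at $j=k$ and is positive at $j=0$ by (9). It is therefore positive for all $j<k$.

*Case (b).* For $-1\le j\le k+1$ put

$$g_j=\frac{\cosh(k-j+\frac12)\omega}{\sinh\frac12\omega\,\sinh(k+1)\omega}.$$

These numbers satisfy $g_{j+1}+g_{j-1}=2(\cosh\omega)g_j$, with $g_{k+1}=g_k$ and $g_{-1}-g_0=2$. Hence $A^{-1}e_0=(g_0,\ldots,g_k)^T$, and $g_0>\dots>g_k>0$.

Take $\sigma(\lambda)=\lambda/(\lambda+\Lambda)$. Condition (8) becomes

$$e_0^T(A+\Lambda I)^{-1}e_0=g_k.\tag{12}$$

The left side decreases from $g_0$ to $0$, so there is a solution $\Lambda>0$. Lemma 2 then gives

$$\|s_k\|^2=1-\Lambda g_k,\qquad\|(I-\Sigma)s_0\|^2=\Lambda(g_0-g_k).\tag{13}$$

We first compute the intermediate residuals. Let $f_j=p_j(-\Lambda)$ and $W_j=f_{j+1}g_j-f_jg_{j+1}$. The recurrences give $W_{-1}=2$ and $W_j=W_{j-1}+2\Lambda f_jg_j$. For $1\le j\le k$ define the polynomial $Q_j$ by

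$$(\lambda+\Lambda)Q_j=F_j=\det\begin{pmatrix}p_{j-1}&p_j&p_{j+1}\\ g_{j-1}&g_j&g_{j+1}\\ f_{j-1}&f_j&f_{j+1}\end{pmatrix}.$$

In $F_j$ the coefficients of $p_{j-1}$ and $p_{j+1}$ are $W_j$ and $W_{j-1}$. Since $e_0^TA^{-1}p_i(A)e_0=g_i$, we have $e_0^TA^{-1}F_j(A)e_0=0$. So for any polynomial $q=q(0)+\lambda\tilde q$,

$$\langle Q_j,q\rangle=(F_j(A)e_0)^T\,\tilde q(A)e_0.$$

This is zero if $\deg q<j$. If $q=Q_j$, then $\tilde q$ is $4W_{j-1}p_{j-1}$ plus terms of lower degree, whence $\langle Q_j,Q_j\rangle=4W_{j-1}W_j$.

To find $Q_j(0)$, set $\lambda=0$ and add to the third column the first column minus $2\cosh\omega$ times the second. The third column becomes $(0,0,2\Lambda f_j)^T$. The remaining minor $p_{j-1}(0)g_j-p_j(0)g_{j-1}$ is independent of $j$ and equals $-2$. Thus $Q_j(0)=-4f_j$. With $X_j=W_{j-1}/(2f_j)>0$ we have obtained

$$\|s_j\|^2=X_j(X_j+\Lambda g_j),\qquad X_0=1,\qquad X_{j+1}=\frac{f_j}{f_{j+1}}(X_j+\Lambda g_j).\tag{14}$$

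The first formula also holds for $j=0$, since $\|s_0\|^2=1+\Lambda g_0$.

Next we prove strictness. By (11), $f_{j+1}/f_j$ exceeds $1$ and increases with $j$, so $Y_j=\Lambda g_j/(f_{j+1}/f_j-1)$ decreases. By (14), $X_{j+1}$ is a convex combination of $X_j$ and $Y_j$. Hence $X_j$ increases as long as $X_j<Y_j$. Once $X_j\ge Y_j$, that inequality persists and $X_j$ never increases again. Therefore $X_j\ge\min(X_0,X_k)$. Since $\|s_k\|<1$ by (13), we have $X_k<1=X_0$. So for $j<k$ both $X_j\ge X_k$ and $g_j>g_k$, and (14) gives $\|s_j\|>\|s_k\|$.

It remains to bound the drift. With $\psi$ as in (11), equation (12) says

$$g_k=\frac{\cosh(k+\frac12)\psi}{\sinh\frac12\psi\,\sinh(k+1)\psi}.$$

Put $\Lambda'=2\sinh^2\frac12\psi=\Lambda+\alpha$. Then $1-\Lambda'g_k=\sinh k\psi/\sinh(k+1)\psi>0$, and

$$\frac{\Lambda g_k^2}{1-\Lambda g_k}<\frac{\Lambda'g_k^2}{1-\Lambda'g_k}=\frac{2\cosh^2(k+\frac12)\psi}{\sinh k\psi\,\sinh(k+1)\psi}=\frac2{1-f_k^{-2}}.$$

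Moreover $f_k>p_k(0)=g_0/g_k$. From (13) we conclude that

$$\frac{\|(I-\Sigma)s_0\|^2}{\|s_k\|^2}<\frac{2g_0^2}{g_k^2(g_0+g_k)}<\frac{g_0}{g_k}\cdot\frac2{g_k}\le e^{k\omega}\cdot\frac{e^{(k+1)\omega}}{\sqrt\kappa}.$$

By (b) this is at most $\eta^2$, and (3) applies. ∎

**Corollary.** *(i) If $3(\kappa\eta/2)^{2/3}+2\le\sqrt\kappa$, then*

$$\left|N_C-(\kappa\eta/2)^{2/3}\right|\le2+\kappa\eta^2/2.$$

*In particular $N_C\sim(\kappa\eta/2)^{2/3}$ as $\kappa\eta\to\infty$ with $\kappa^{1/4}\eta\to0$.*

*(ii) If $\eta\ge\kappa^{-1/4}$, then $-\frac32\le N_C-\omega^{-1}\ln(\kappa^{1/4}\eta)\le2\sqrt\kappa+1$.*

*(iii) As $\kappa\to\infty$, the quantity $\sup_\eta\,(1+N_C)/(1+N_M)$ has exact order $\kappa^{1/8}$.*

**Proof:** The upper bounds in (i) and (ii) follow from Theorem 2, since $\cosh^{-1}(1+z)\le\ln4z$ for $z\ge1$.

For the lower bound in (i), take $k+1=\lfloor a(1-2a^2/\kappa)\rfloor$. If $k\ge1$, then $2k\sqrt{k+1}\le\eta(\kappa-2a^2)$ and $1+2k(k+1)\le2a^2$, so (a) holds. In any event $N_C\ge k>a-\kappa\eta^2/2-2$. For (ii), take the largest integer $k$ satisfying (b).

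For (iii), let $\kappa\ge64$ and $z=\kappa^{1/4}\eta$. When $z\le\frac14$, part (i) applies with $\kappa\eta^2/2\le a/8$. By Theorem 1 the ratio then has order $1+(\kappa\eta)^{1/6}$, which is of order $\kappa^{1/8}$ at $z=\frac14$. When $z\ge\frac14$, Theorem 2 gives $N_C=O(\sqrt\kappa\ln(2+z))$. The ratio is then $O(\kappa^{1/8}z^{-1/2}\ln(2+z))$ for $\eta\le1$, and $O(\ln\kappa)$ for $\eta\ge1$. ∎

Since $N_C$ is nondecreasing in $\eta$, it has order $\sqrt\kappa$ when $\eta$ is comparable to $\kappa^{-1/4}$. We have not determined the leading constant in that transitional range.

Figure 1 gives the largest $k$ allowed by Theorem 3(a), followed by the upper bound of Theorem 1. For each entry there is one sequence of systems on which the standard algorithm takes the first number of iterations at every time step, while the variant never takes more than the second.

| Drift $\eta$ | $\kappa=10^6$ | $\kappa=10^7$ | $\kappa=10^8$ |
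|---|---|---|---|
| $10^{-4}$ | 13 / 8 | 62 / 23 | 291 / 71 |
| $10^{-3}$ | 62 / 23 | 288 / 71 | 1324 / 224 |
| $10^{-2}$ | 264 / 71 | 1119 / 224 | 4476 / 707 |

*Figure 1. Iterations per Time Step: Standard (Attained) / Minimum Residual (Bound)*

The averaging in Theorem 2 cannot be avoided. The derivation of (14) did not use (12), so (14) holds for every $\Lambda>0$. Letting $\Lambda\to\infty$ and then $k\to\infty$ gives, for fixed $j\ge1$,

$$\frac{\|s_j\|^2}{\|s_0\|^2}\to\frac{g_{j-1}g_j}{2g_0}\to\frac{\sqrt\kappa+1}2\,e^{-2j\omega}.$$

For large $\kappa$ the residual can thus stay above its starting value for about $\frac18\sqrt\kappa\ln\kappa$ iterations. An arbitrarily slow drift can build up a multiple of such an $s_0$ from zero, and no iterations are made until it crosses the tolerance. One time step can therefore cost this much for every $\eta>0$.

## 4. The Effect of Random Drift

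Suppose now that $d_t$ is random, with $\|d_t\|\le\delta$ and with mean zero given the past. Define $N_C^*$ and $N_M^*$ as before, using the expected values of $k_t$ and taking the supremum over all such processes.

**Theorem 4.** *With $c=\kappa\eta^2/4$,*

$$c\left(1-\frac{(2c+1)^2}\kappa\right)-1\le N_C^*\le c+\frac34,\qquad\left|N_M^*-\omega^{-1}\sinh^{-1}\eta\right|\le1.$$

**Proof:** In either norm, the drift raises the expected square of the residual by at most $\delta^2$, because the cross term has mean zero. By (6), a standard solve lowers $\|\cdot\|_*^2$ by at least $(4k_t-3)\epsilon^2/\kappa$, and this remains true for $k_t=0$. Hence $4N_C^*-3\le\kappa\eta^2$.

If a solve of the variant has length $k\ge1$, then $\|s_{k-1}\|>\epsilon$. So by (2) every solve of the variant lowers $\|\cdot\|^2$ by at least $\epsilon^2\sinh^2((k_t-1)_+\omega)$. Jensen's inequality gives the upper bound on $N_M^*$.

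For the lower bounds, take any strict repeatable run. Double the system, replacing $A$, $J$, $\Sigma$ by their direct sums with themselves and $s_0$ by $(s_0,0)$. Let $Z(u,v)=(-v,u)$. The matrices

$$V_\pm=\Sigma\pm Z(I-\Sigma^2)^{1/2}$$

are orthogonal and commute with $A$. Start with $r_0=\Sigma s_0$. Given $r_{t-1}=U\Sigma s_0$, with $U$ orthogonal and commuting with $A$, take $d_t=\pm UZ(I-\Sigma^2)^{1/2}s_0$, the sign being chosen by a fair coin. The solve begins at $UV_\pm s_0$ and, with $\epsilon=\|s_k\|$, ends after $k$ iterations at $UV_\pm J\Sigma s_0$. This has the same form as $r_{t-1}$. The drift has mean zero, and $\|d_t\|^2=\|s_0\|^2-\|s_k\|^2$.

For the Chebyshev run of section 1, $\|d_t\|/\epsilon=\sinh k\omega$, which gives the lower bound on $N_M^*$. The run in case (a) of Theorem 3 is strict whenever $\zeta<1$. If $(2k+1)^2<\kappa$, then (9) gives for that run

$$\frac{\|d_t\|^2}{\epsilon^2}\le\frac{4k}{(\kappa-1)(1-\zeta)^2}\le\frac{4k}{\kappa-(2k+1)^2}.$$

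Take $k=\lfloor c(1-(2c+1)^2/\kappa)\rfloor$. If $k\ge1$, then $(2k+1)^2<\kappa$ and the last expression is at most $\eta^2$. Otherwise there is nothing to prove. ∎

For $\kappa^{-1/2}\ll\eta\ll\kappa^{-1/4}$ we thus have $N_M^*\sim\sqrt\kappa\,\eta/2$ and $N_C^*\sim(N_M^*)^2$. In this range the worst cost of the standard algorithm is the square of that of the variant.

## 5. Use of a Fixed Number of Iterations

One may also drop the stopping test and make $k\ge1$ iterations at every time step. We return to arbitrary drift with $\|d_t\|\le\delta$ and measure the residual by

$$R=\sup\ \limsup_{n\to\infty}\frac1\delta\Big(\frac1n\sum_{t=1}^n\|r_t\|^2\Big)^{1/2}.$$

**Theorem 5.** *Let $C_k=2\sqrt2\,\max_{0\le\theta\le1}(k-1+\theta)\sqrt{1-\theta^2}$. Then*

$$R_M=\frac1{\cosh k\omega-1},\qquad\frac{\kappa-4k^2-1}{C_k}\le R_C\le\frac{\kappa+2k^2}{C_k}+1.$$

**Proof:** For the variant, $\|r_t\|\le(\|r_{t-1}\|+\delta)/\cosh k\omega$, and the Chebyshev run gives equality at every time step.

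For the standard algorithm, let $\theta\in(0,1)$ be the maximizer and put $\ell=k-1+\theta$. Differentiation shows that $\ell\theta=1-\theta^2$. The coefficients in $v=\theta s_0+2s_1+\dots+2s_{k-1}+\theta s_k$ sum to $2\ell$, so optimality of $s_k$ gives $2\ell\|s_k\|_*\le\|v\|_*\le\|v\|$. Expanding $\|v\|^2$ and using (5), we obtain

$$(1-\theta^2)\left(\|s_0\|^2+\|s_k\|^2\right)\le\kappa\left(\|s_0\|_*^2-\|s_k\|_*^2\right)-4\ell^2\|s_k\|_*^2.$$

Write $u_t=\|r_t\|_*$, so that $\|s_0\|_*\le u_{t-1}+\delta$ at time $t$. Summing over $t\le n$ gives

$$(1-\theta^2)\sum_t\left(\|r_{t-1}+d_t\|^2+\|r_t\|^2\right)\le O(1)+\sum_t\left(\kappa\delta^2+2\kappa\delta u_t-4\ell^2u_t^2\right).$$

By completing the square, each term on the right is at most $\delta^2(\kappa+2\ell^2)^2/(4\ell^2)$. By the triangle inequality, adding the $d_t$ changes a root mean square by at most $\delta$. Hence

$$2(1-\theta^2)(R_C-1)_+^2\le\frac{(\kappa+2\ell^2)^2}{4\ell^2},$$

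which gives the upper bound, since $\ell\le k$.

For the lower bound we may assume $\kappa>4k^2+1$. Put $\nu_0=\nu_{2k-1}=1$ and $\nu_i=1/\theta$ for $0<i<2k-1$. In Lemma 3 take

$$m_j=\nu_{2j-1}+\nu_{2j}\quad(0<j<k),\qquad\gamma_j=\tfrac12\left(\nu_{2j}^{-1}+\nu_{2j+1}^{-1}\right).$$

By the Cauchy–Schwarz inequality, $(y_j-y_{j+1})^2/\gamma_j\le2(\nu_{2j}y_j^2+\nu_{2j+1}y_{j+1}^2)$. Summing over $j$ shows that the eigenvalues of $A$ lie in $[\alpha,\alpha+2]$. Here $M=2\ell/\theta$ and $\Gamma=1+(k-1)\theta=2\ell\theta$, so

$$\zeta=\frac{4\ell^2}{\kappa-1}<1,\qquad\frac\zeta{\sqrt M}=\frac{C_k}{\kappa-1}.$$

Strictness is not needed when $k$ is fixed, and (9) gives $R_C\ge(\kappa-1-4\ell^2)/C_k$. ∎

For $1\ll k\ll\sqrt\kappa$, the theorem gives $R_M\sim\kappa/(2k^2)$ and $R_C\sim\kappa/(2\sqrt2\,k)$. Richardson iteration with step $2/(\alpha+\beta)$ contracts the residual by $1/\cosh\omega$ at worst, so its value is $1/(\cosh^k\omega-1)\sim\kappa/(2k)$. In this range the variant improves on Richardson iteration by a factor of $k$, and the standard algorithm by only $\sqrt2$.

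These are worst-case statements about residuals. We have not shown that typical data approach the repeatable runs, and schemes which carry over more than the last solution, such as that of Fischer [6], are outside our model. Within the model, the advantage which Cline anticipated for the minimum residual variant can persist for all time.

## REFERENCES

1. Brown, P. N.: A Theoretical Comparison of the Arnoldi and GMRES Algorithms. SIAM J. Sci. Statist. Comput. 12 (1991), 58-78.

2. Chen, T., and Meurant, G.: Near-Optimal Convergence of the Full Orthogonalization Method. arXiv:2403.07259 (2024).

3. Chen, T., and Persson, D.: Optimal Near-Optimality Bounds for the Lanczos Method for Matrix Functions. arXiv:2608.07160 (2026).

4. Cline, A. K.: Several Observations on the Use of Conjugate Gradient Methods. Report CNA-133, Center for Numerical Analysis, The University of Texas at Austin (1978).

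5. Cullum, J., and Greenbaum, A.: Relations between Galerkin and Norm-Minimizing Iterative Methods for Solving Linear Systems. SIAM J. Matrix Anal. Appl. 17 (1996), 223-247.

6. Fischer, P. F.: Projection Techniques for Iterative Solution of Ax = b with Successive Right-Hand Sides. Comput. Methods Appl. Mech. Engrg. 163 (1998), 193-204.

7. Fong, D. C.-L., and Saunders, M.: CG versus MINRES: An Empirical Comparison. Report SOL 2011-2R, Stanford University.

8. Forsythe, G. E.: On the Asymptotic Directions of the s-Dimensional Optimum Gradient Method. Numer. Math. 11 (1968), 57-76.

9. Greenbaum, A.: Comparison of Splittings Used with the Conjugate Gradient Algorithm. Numer. Math. 33 (1979), 181-193.

10. Hestenes, M. R., and Stiefel, E.: Methods of Conjugate Gradients for Solving Linear Systems. J. Res. Nat. Bur. Standards 49 (1952), 409-436.

11. Lin, J. A., Padhy, S., Mlodozeniec, B., and Hernández-Lobato, J. M.: Warm Start Marginal Likelihood Optimisation for Iterative Gaussian Processes. arXiv:2405.18328 (2024).

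12. Madden, L., Becker, S., and Dall'Anese, E.: Bounds for the Tracking Error of First-Order Online Optimization Methods. arXiv:2003.02400 (2020).

13. Uvarov, V. B.: The Connection between Systems of Polynomials Orthogonal with Respect to Different Distribution Functions. USSR Comput. Math. Math. Phys. 9, no. 6 (1969), 25-36.
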